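# How Panel Length Governs the State Aggregation Bias in Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging states with similar Q-values makes nested fixed-point estimation cheaper, but it biases the structural parameters. Geng, Nassif and Manzanares (2023) bound the squared bias by a multiple of $\epsilon H$, where $\epsilon$ is the variation of the Q-function among merged states and $H=1/(1-\gamma)$ is the horizon. We determine the worst-case bias of their algorithm for finite logit models with a strongly concave aggregated likelihood, $\epsilon\le1$ and $\gamma\ge1/2$. On a pooled panel with $T$ periods and infinitely many agents, the worst-case squared bias times the curvature is, up to universal constants,

$$\epsilon^2+\frac{\min\{x,x^2\}}{T}+\frac1H\log\Big(1+\frac HT(e^x-1-x)\Big),\qquad x=\epsilon H .$$

For stationary data the bound is $\epsilon^2/4$ at every discount factor, and the constant is optimal. From an arbitrary initial distribution, a pooled panel must be exponentially long in $H$ to guarantee the order $\epsilon^2$ for all $\epsilon\le1$. If periods may be reweighted, a length of order $H\log H$ is necessary and sufficient.

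## 1 Introduction

Dynamic discrete choice models (DDMs) explain observed choices as the solution of a dynamic program with unknown reward parameters. Nested fixed-point maximum likelihood estimation (NF-MLE; Rust, 1987) solves that program at each candidate parameter, so large state spaces are usually coarsened first. The SAmQ method of Geng et al. (2023) does this by clustering states on their Q-values. Their Theorem 1 bounds the squared asymptotic error by a multiple of $\epsilon/(1-\gamma)$, which says little when agents are patient. We ask how far it can be improved.

Earlier analyses of such errors fall into three groups. (i) Uniform bounds control the value error by $\epsilon H$ for any sampling distribution (Tsitsiklis and Van Roy, 1996; Li and Bertsekas, 2025). This is the route taken by Geng et al. (ii) Econometric studies transfer the error of an approximate solution to the likelihood and the estimates (Fernández-Villaverde et al., 2006; Ackerberg et al., 2009). They do not determine the worst case over patient agents. (iii) Analyses of projected Bellman equations use norms weighted by the data or by an occupancy measure (Adusumilli and Eckardt, 2019; Amortila et al., 2023; van der Laan and Kallus, 2026). Their approximation factors for value functions can diverge as $\gamma\to1$.

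This paper gives matching upper and lower bounds for the large-sample limit of SAmQ's estimation step. We assume a finite logit model, a strongly concave aggregated likelihood, $\epsilon\le1$ and $\gamma\ge1/2$, and we scale squared errors by the curvature. There are three findings.

First, with stationary data the order $\epsilon H$ improves to $\epsilon^2$. No mixing assumption is needed, and $\epsilon H$ may be arbitrarily large.

Second, pooling a long panel does not substitute for stationarity. Suppose $\epsilon H\ge2$. The worst-case error has order $\epsilon H/T$ for $T\le H$, so the bound of Geng et al. is attained on short panels. The error then stays at order $\epsilon$ throughout $H\le T\le e^{\epsilon H/2}$, although one transition moves the pooled distribution by at most $1/T$ in total variation.

Third, explicit period weights restore the order $\epsilon^2$ once $T\ge12H\log H$. No weights do so for all $\epsilon$ when $T=o(H\log H)$.

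The closest earlier idea is due to Van Roy (2006), who saves a factor of $H$ in policy loss by weighting states with the invariant distribution of the resulting policy. Dong et al. (2019) and Russo (2020) also obtain per-period loss of order $\epsilon$. In estimation, the weights come from the observed policy, which can differ greatly from the policy of the aggregated model, and a telescoping argument alone gives only the order $\epsilon$. For linear policy evaluation, Liu and Olshevsky (2021) prove convergence bounds in a Dirichlet seminorm that stay finite as $\gamma\to1$. Jia et al. (2024) show that aggregation can make coverage coefficients exponential in the horizon. That concerns sample size, whereas our lower bound holds with infinitely many agents.

## 2 Background

Section 2.1 gives the model, Section 2.2 the data, and Section 2.3 the estimator.

### 2.1 Dynamic Discrete Choice Models

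The state space $\mathcal S$ and action space $\mathcal A$ are finite. The transition kernel is $P$, the reward is $r(s,a;\theta)$, and the true parameter $\theta^*$ lies in a convex set $\Theta\subseteq\mathbb R^d$. The true Q-function, value function and policy satisfy

$$Q(s,a)=r(s,a;\theta^*)+\gamma\,\mathbb E[V(S')\mid s,a],\qquad V(s)=\log\sum_a e^{Q(s,a)},\qquad \pi^*(a|s)=e^{Q(s,a)-V(s)}.$$

Throughout, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$. We write

$$h=1-\gamma,\qquad H=1/h,\qquad x=\epsilon H,\qquad f(y)=e^y-1-y .$$

### 2.2 Panel Data

Agents start from an arbitrary distribution and follow $\pi^*$ for $T$ transitions. Let $\mu_t$ be the law of $S_t$. Given positive weights $w=(w_0,\dots,w_{T-1})$ that sum to one, let $(S,A,S')$ equal $(S_t,A_t,S_{t+1})$ with probability $w_t$. The laws of $S$ and $S'$ are

$$\mu=\sum_{t<T}w_t\mu_t,\qquad \mu'=\sum_{t<T}w_t\mu_{t+1}.$$

A *pooled* panel has $w_t=1/T$. The case $T=1$ is sampling from an arbitrary $\mu$, as in Geng et al.

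### 2.3 NF-MLE with State Aggregation

An aggregation $\Pi$ partitions $\mathcal S$ into cells of positive $\mu$-mass. Put $C=\Pi(S)$. The aggregated Q-function is the unique solution of

$$q_\theta(c,a)=\mathbb E\big[r(S,a;\theta)+\gamma v_\theta(\Pi(S'))\mid C=c,A=a\big],\qquad v_\theta(c)=\log\sum_a e^{q_\theta(c,a)}. \tag{1}$$

This is the large-sample limit of the fixed point computed in Algorithm 1 of Geng et al. The aggregated likelihood is

$$L(\theta)=\mathbb E[q_\theta(C,A)-v_\theta(C)].$$

The asymptotic analysis of Geng et al. uses a slightly different equation. It averages states with $\mu(s\mid c)$ and does not condition on the action. We call this *state-only averaging*. The two equations agree when $\pi^*$ is constant on cells. Our lower bounds hold for both. Our upper bounds concern (1), and Proposition 1 shows that this restriction is necessary.

## 3 Asymptotic Error and Likelihood Gap

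### 3.1 Worst-Case Asymptotic Error

**Assumption 1.** If $\Pi(s)=\Pi(s')$, then $|Q(s,a)-Q(s',a)|\le\epsilon$ for all $a$.

**Assumption 2.** For the aggregation in use, $L(\theta)+\frac\rho2\|\theta\|^2$ is concave on $\Theta$ for some $\rho>0$, and $L$ has a maximizer $\tilde\theta\in\Theta$.

The asymptotic error is $\epsilon_{asy}=\|\tilde\theta-\theta^*\|^2$. Geng et al. write $C_H$ for the curvature and state the bound $4\epsilon_Q/(C_H(1-\gamma))$. Their Q error $\epsilon_Q$ is the largest difference in Q-values between a state and the representative of its cell.

Assumption 1 always holds with $\epsilon=2\epsilon_Q$. Conversely, under Assumption 1 we can add to each cell an unvisited representative whose Q-values are the midranges of the cell, giving $\epsilon_Q\le\epsilon/2$. All our results can therefore be read with $\epsilon=2\epsilon_Q$.

**Definition 1.** Let $\mathcal W(\epsilon,\gamma,w)$ be the supremum of $\rho\,\epsilon_{asy}$ over all finite models, initial distributions, aggregations and constants $\rho$ that satisfy Assumptions 1 and 2.

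The product $\rho\,\epsilon_{asy}$ is unchanged when $\theta$ is rescaled. As in Theorem 1 of Geng et al., we place no limit on the rewards or on the number of states.

### 3.2 Likelihood Gap

Define the value error and the likelihood gap by

$$D(s)=v_{\theta^*}(\Pi(s))-V(s),\qquad K=\mathbb E\log\pi^*(A|S)-L(\theta^*).$$

**Lemma 1.** Under Assumptions 1 and 2:

- (a) $\rho\,\epsilon_{asy}\le2K$;
- (b) $|D(s)|\le x$ for all $s$;
- (c) $K=\mathbb E[D(S)-\gamma D(S')]$;
- (d) $\mathbb E\,e^{D(S)}\le e^{\epsilon^2/8}\,\mathbb E\,e^{\gamma D(S')}$.

Part (a) is the reduction used by Geng et al. Part (b) is the bound of Tsitsiklis and Van Roy (1996), and (c) is a performance-difference identity in the style of Kakade and Langford (2002). Part (d) is the new ingredient. Exponentiating a soft value function is familiar from Todorov (2006). Here it shows that aggregation costs only a second-order factor per period, however large $D$ is.

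## 4 Estimation with Tapered Period Weights

Parts (c) and (d) compare $\mu$ with $\mu'$. In a pooled panel, $\mu'$ gives weight $1/T$ to terminal states that $\mu$ may never see, and (d) allows this weight to be multiplied by about $e^x$. The end of the panel should therefore have very small weight.

For $T\ge12H\log H$, let $t_0=\lceil6H\log H\rceil$ and define

$$w_t^{\rm tap}\propto e^{-z_t},\qquad z_t=t\log(1/\gamma)\ \ (t\le t_0),\qquad z_{t+1}=(1+h/2)z_t\ \ (t\ge t_0). \tag{2}$$

These weights decay geometrically at first and doubly exponentially afterwards. They depend only on $\gamma$ and $T$. The estimator applies them both to the cell averages and to the likelihood, and is otherwise unchanged.

## 5 Theory

We state the upper bound, its matching lower bound, and the effect of weighting. Proofs are in the supplements.

### 5.1 Upper Bound

Define the imbalance of the data by

$$\tau=\sum_s\big(\gamma\mu'(s)-\mu(s)\big)_+ .$$

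It vanishes when $\mu$ is stationary or is a $\gamma$-discounted occupancy measure of $\pi^*$. A pooled panel has $\mu'\le\mu+\mu_T/T$, so $\tau\le1/T$.

**Theorem 1.** Under Assumptions 1 and 2,

$$\rho\,\epsilon_{asy}\le\frac{\epsilon^2}{4}+4\tau\min\{x,x^2\}+\frac6H\log\big(1+\tau Hf(x)\big).$$

In particular, $\rho\,\epsilon_{asy}\le\epsilon^2/4$ when $\tau=0$. No constant smaller than $1/4$ is valid for all $\epsilon$ and $\gamma$, even for stationary data.

### 5.2 Matching Lower Bound

**Theorem 2.** Let

$$\Psi=\epsilon^2+\frac{\min\{x,x^2\}}T+\frac1H\log\Big(1+\frac HTf(x)\Big).$$

There is a universal $c>0$ such that, for all $\epsilon\in(0,1]$, $\gamma\in[1/2,1)$ and $T\ge1$, pooled panels satisfy

$$c\,\Psi\le\mathcal W(\epsilon,\gamma,w)\le6\,\Psi .$$

The lower bound holds with two actions, a scalar parameter, rewards affine in that parameter, and $\theta^*,\tilde\theta$ interior to $\Theta$. It also holds for state-only averaging.

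The formula contains the following regimes.

| Regime | Worst-case order of $\rho\,\epsilon_{asy}$ |
|---|---|
| $x\le2$ | $\epsilon^2(1+H^2/T)$ |
| $x\ge2$ and $T\le H$ | $\epsilon H/T$ |
| $x\ge2$ and $H\le T\le e^{x/2}$ | $\epsilon$ |
| $T\ge f(x)/\epsilon^2$ | $\epsilon^2$ |

The plateau in the third row requires terminal states that were seldom visited earlier. If $\mu_T\le B\mu$ and $T\ge BH$, then $\gamma\mu'\le\gamma(1+h)\mu\le\mu$, and Theorem 1 already gives $\epsilon^2/4$.

### 5.3 The Role of Weights

**Theorem 3.**

(a) If $T\ge12H\log H$, then for all $\epsilon\in(0,1]$,
$$\mathcal W(\epsilon,\gamma,w^{\rm tap})\le\Big(\frac14+\frac4H\Big)\epsilon^2 .$$

(b) If $T\le\frac18H\log H$, then for every choice of positive period weights and $\epsilon=1/H$,
$$\mathcal W(\epsilon,\gamma,w)\ge\frac{\sqrt H}{27\log H}\,\epsilon^2 .$$

(c) For every $M$ there is $b>0$ with the following property. If $H\ge1/b$ and pooled panels satisfy $\mathcal W\le M\epsilon^2$ for all $\epsilon\in(0,1]$, then $T>e^{bH}$.

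The weights within a cell matter as well.

**Proposition 1.** Under state-only averaging, for every $\epsilon\in(0,1]$ there are a discount factor and a model with stationary data such that Assumptions 1 and 2 hold with $\rho=\epsilon/60$, and $\epsilon_{asy}=1$.

Thus no bound of order $\epsilon^2$, uniform in $\gamma$, holds for state-only averaging.

## 6 Examples

Each term of $\Psi$ has its own example. In all of them $\mathcal A=\{0,1\}$ and $\theta^*=0$. We specify $P$, $\pi^*$, $V$ and a feature $\phi$, and set

$$r(s,a;\theta)=V(s)+\log\pi^*(a|s)-\gamma\,\mathbb E[V(S')\mid s,a]+\theta\phi(s,a). \tag{3}$$

Then $Q=V+\log\pi^*$ solves the true Bellman equation. Unless stated otherwise, $V=0$, $\pi^*$ is uniform, $\phi=0$, transitions do not depend on the action, and cells are singletons.

**Example 1 (stationary data).** The states $0$ and $1$ form one cell, and the initial state is uniform. Action $a$ leads to state $a$. Set $V(s)=\epsilon s$ and $\phi(s,a)=a$.

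The next two examples contain an absorbing state $o$ and a *clock*

$$k_0\to k_1\to\dots\to k_{T-1}\to k_T\to k_T .$$

Set $V(k_T)=-\epsilon$ and merge $k_{T-1}$ with $k_T$. The only observed transition from this cell is $k_{T-1}\to k_T$. The aggregated model therefore treats a one-time gain of $\gamma\epsilon$ as permanent. This two-state device is standard; see, for example, Amortila et al. (2023).

**Example 2 (one distorted decision).** Fix a date $t<T$, and put $\delta=\gamma^{T-t}x$ and $J=\lceil\delta\rceil$. One third of the agents start at $k_0$ and one third at $o$. The rest pass through $t$ waiting states and are uniformly distributed on $d_0,\dots,d_J$ at date $t$.

At $d_j$, action 0 leads to $o$. Action 1 leads to $k_{t+1}$ with probability $j/J$ and to $o$ otherwise. Set $\phi(d_j,a)=a$. Using $J+1$ decision states keeps the likelihood curved between $\theta^*$ and $\tilde\theta$.

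**Example 3 (a rare action).** Let $x\ge20$, $T\ge H$ and $p=1/(2T)$. One third of the agents start at each of $k_0$, $g$ and $\ell$.

- At $g$, action 0 stays at $g$ and action 1 leads to a state $b$. Set $\pi^*(1|g)=p$ and $\phi(g,a)=a$.
- At $b$, action 1 stays at $b$ and action 0 leads to $o$. Merge $b$ with $k_{T-2}$, which has exactly the same Q-values.
- The state $\ell$ is absorbing, with $\phi(\ell,a)=\lambda a$. It supplies curvature, and $\lambda$ is chosen in the proof.

In the aggregated model, the cell of $b$ offers a shortcut to the end of the clock. Taking it costs about $\log T$ and appears to gain about $x$. It distorts choices at $g$, which holds a constant share of the data, as long as $x$ is well above $\log T$.

**Clustering.** Each of these partitions can be made optimal for the Q error. Replace $r$ by

$$r(s,a;\theta)+\Phi(\Pi(s))-\gamma\,\mathbb E[\Phi(\Pi(S'))\mid s,a],$$

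as in Ng et al. (1999). This adds $\Phi$ to both $Q$ and $q_\theta$, so $L$ is unchanged. If the values of $\Phi$ are far enough apart, $\Pi$ is the only minimizer of the Q error among partitions with the same number of cells. Exact Q-values and exact clustering therefore do not avoid the lower bounds.

## 7 Conclusion and Future Work

We have determined the worst-case asymptotic error of aggregated NF-MLE jointly in the Q error, the discount factor and the panel length. The bound of Geng et al. is attained on short panels when $\epsilon H$ is large. Stationary or tapered data reduce it to order $\epsilon^2$.

Three questions remain. (i) Tapering discards information, and we have not analyzed its effect on variance. (ii) The constants in Theorems 2 and 3 are not optimized. (iii) Lemma 1(d) uses the logit form, and other shock distributions need a different argument.

## References

- Ackerberg, D., Geweke, J., and Hahn, J. (2009). Comments on "Convergence properties of the likelihood of computed dynamic models". *Econometrica* 77.
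- Adusumilli, K., and Eckardt, D. (2019). Temporal-difference estimation of dynamic discrete choice models. arXiv:1912.09509.
- Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.
- Dong, S., Van Roy, B., and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Fernández-Villaverde, J., Rubio-Ramírez, J., and Santos, M. (2006). Convergence properties of the likelihood of computed dynamic models. *Econometrica* 74.
- Geng, S., Nassif, H., and Manzanares, C. (2023). A data-driven state aggregation approach for dynamic discrete choice models. *UAI*. arXiv:2304.04916.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
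- Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Li, Y., and Bertsekas, D. (2025). An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.
- Liu, R., and Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *ICML*.
- Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Russo, D. (2020). Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.
- Rust, J. (1987). Optimal replacement of GMC bus engines. *Econometrica* 55.
- Todorov, E. (2006). Linearly-solvable Markov decision problems. *NeurIPS*.
- Tsitsiklis, J., and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22.
- van der Laan, L., and Kallus, N. (2026). Soft fitted Q-iteration without Bellman completeness. arXiv:2512.23927.
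- Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research* 31.

# Supplements

## A Proof of Lemma 1

(a) Strong concavity and optimality of $\tilde\theta$ give $\frac\rho2\epsilon_{asy}\le L(\tilde\theta)-L(\theta^*)$. Gibbs' inequality gives $L(\tilde\theta)\le\mathbb E\log\pi^*(A|S)$.

For the other parts, write $q=q_{\theta^*}$. Substituting the true Bellman equation into (1) gives

$$q(C,A)=\mathbb E[Q(S,A)+\gamma D(S')\mid C,A]. \tag{4}$$

(b) Let $m=\max_{s,a}|q(\Pi(s),a)-Q(s,a)|$. Log-sum-exp is 1-Lipschitz in the maximum norm, so $|D|\le m$. By (4) and Assumption 1, $m\le\epsilon+\gamma m$. Hence $m\le x$.

(c) By definition, $K=\mathbb E[Q(S,A)-q(C,A)+D(S)]$. Now apply (4).

(d) Since $e^{-V(s)}=\pi^*(a|s)e^{-Q(s,a)}$ for every $a$,

$$\mathbb E\,e^{D(S)}=\mathbb E\sum_a e^{q(C,a)-V(S)}=\mathbb E\,e^{q(C,A)-Q(S,A)}.$$

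By (4), the last exponent is $\gamma\,\mathbb E[D(S')\mid C,A]+U$, where $U=\mathbb E[Q(S,A)\mid C,A]-Q(S,A)$. Given $(C,A)$, the variable $U$ has mean zero and lies in an interval of length $\epsilon$. Hoeffding's (1963) lemma states that such a variable satisfies $\mathbb E[e^U\mid C,A]\le e^{\epsilon^2/8}$. Jensen's inequality, applied to the remaining factor, completes the proof. ∎

## B Proof of Theorem 1

Put $\kappa=\epsilon^2/8$ and $Y=D-\kappa H$. By Lemma 1(b), $Y$ takes values in $[-9x/8,x]$, and its range has length at most $2x$. Parts (c) and (d) become

$$K=\kappa+\mathbb E[Y(S)-\gamma Y(S')],\qquad \mathbb E\,e^{Y(S)}\le\mathbb E\,e^{\gamma Y(S')}. \tag{5}$$

Substituting $y=e^y-1-f(y)$ gives

$$K\le\kappa+\mathbb Ef(\gamma Y(S'))-\mathbb Ef(Y(S)). \tag{6}$$

The function $f$ is nonnegative and convex with $f(0)=0$. Thus $f(\gamma y)\le\gamma f(y)$, and

$$K\le\kappa+\tau\max_s f(Y(s)).$$

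This gives $K\le\kappa$ when $\tau=0$. It also gives $K\le\kappa+\tau x^2$ when $x\le1$, because $f(y)\le y^2$ on $[0,1]$ and $f(y)\le y^2/2$ for $y\le0$.

Now let $x>1$ and $\tau>0$. Split the signed measure $\mu-\gamma\mu'$ into its positive and negative parts:

$$\mu-\gamma\mu'=(h+\tau)\alpha-\tau\beta,$$

where $\alpha$ and $\beta$ are probability measures. Since $e^{\gamma y}\le\gamma e^y+h$, (5) yields

$$(h+\tau)\,\mathbb E_\alpha e^Y\le h+\tau\,\mathbb E_\beta e^Y\le h+\tau e^x .$$

By Jensen's inequality and $e^x-1\le3f(x)$,

$$\mathbb E_\alpha Y\le\log\big(1+\tau H(e^x-1)\big)\le3\log\big(1+\tau Hf(x)\big).$$

Therefore

$$K-\kappa=h\,\mathbb E_\alpha Y+\tau(\mathbb E_\alpha Y-\mathbb E_\beta Y)\le3h\log\big(1+\tau Hf(x)\big)+2\tau x .$$

Lemma 1(a) gives the stated bound in every case. The constant $1/4$ is optimal by Lemma 2 below, with $\gamma\to1$ and $\epsilon\to0$. ∎

## C Proof of Theorem 2

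### C.1 Technical Lemmas

In Examples 1–3, $\pi^*$ is constant on cells and $V$ varies by at most $\epsilon$ within a cell. Assumption 1 therefore holds, and the two forms of averaging agree.

With $D_\theta=v_\theta\circ\Pi-V$, equations (1) and (3) give

$$q_\theta(c,a)=\mathbb E\big[V(S)+\log\pi^*(a|S)+\theta\phi(S,a)+\gamma D_\theta(S')\mid C=c,A=a\big]. \tag{7}$$

Suppose a cell has mass $m$, uniform true choices, and aggregated log-odds $u=q_\theta(c,1)-q_\theta(c,0)$. It contributes $-m\log\cosh(u/2)$ to $L$, up to a constant. The second derivative of $\log\cosh(u/2)$ is $1/(4\cosh^2(u/2))$.

In Examples 2 and 3, $\mu(k_T)=0$. By (7), the value of the last clock cell solves $v=\gamma(v+\epsilon)$, so $v=\gamma x$. Working backwards along the clock gives

$$D_\theta(k_i)=\gamma^{T-i}x\quad(0\le i\le T),\qquad D_\theta(o)=0 . \tag{8}$$

**Lemma 2.** In Example 1, one can take $\rho\,\epsilon_{asy}=\gamma^2\epsilon^2/(4\cosh^2\epsilon)\ge\epsilon^2/40$.

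*Proof.* The data are stationary, and the aggregated log-odds are $\theta-\gamma\epsilon$. Thus $\tilde\theta=\gamma\epsilon$. On $\Theta=[-\epsilon,2\epsilon]$, Assumption 2 holds with $\rho=1/(4\cosh^2\epsilon)$. ∎

**Lemma 3.** In Example 2, with any positive weights, one can take $\rho\,\epsilon_{asy}\ge w_t\min\{\delta,\delta^2\}/216$.

*Proof.* By (7) and (8), the log-odds at $d_j$ are $\theta+j\delta/J$. They are zero in every other cell. Hence

$$L(\theta)=\text{const}-\frac{w_t}{3(J+1)}\sum_{j=0}^J\log\cosh\frac{\theta+j\delta/J}{2}.$$

This function is strictly concave and symmetric about $-\delta/2$, so $\tilde\theta=-\delta/2$.

Take $\Theta=[-\delta-1,1]$. For each $\theta\in\Theta$, some $j$ has $|\theta+j\delta/J|\le1$. Since $4\cosh^2(1/2)<6$ and $J+1\le\delta+2$, Assumption 2 holds with $\rho=w_t/(18(\delta+2))$. Finally,

$$\rho\,\epsilon_{asy}=\frac{w_t\delta^2}{72(\delta+2)}\ge\frac{w_t}{216}\min\{\delta,\delta^2\}.\qquad∎$$

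**Lemma 4.** In Example 3, with pooled weights, one can choose $\lambda$ and $\Theta$ so that $\rho\,\epsilon_{asy}\ge c_0hy$. Here $y=\log(1+Hf(x)/T)$ and $c_0>0$ is universal.

*Proof.* Since $T\ge H$, we have $0<y\le x$ and $p\le h$.

**The value of the shortcut.** For $t<T$, we have $\mathrm P(S_t=g)=(1-p)^t/3$. Hence $\mu(g)\in[1/6,1/3]$. Also

$$\mathrm P(S_{t+1}=b)\le p/3+\mathrm P(S_t=b)/2,$$

so $\mu(b)\le2p/3=\mu(k_{T-2})$. The share $\sigma$ of $k_{T-2}$ in the cell $B=\{b,k_{T-2}\}$ is therefore at least $1/2$.

The value $v_B$ of this cell does not depend on $\theta$, because neither $g$ nor $\ell$ can be reached from it. Considering action 1 alone gives

$$v_B\ge-\log2+\gamma\big[\sigma(x-\epsilon)+(1-\sigma)v_B\big].$$

Rearranging,

$$(1-\gamma(1-\sigma))(x-v_B)\le\log2+2\epsilon .$$

The first factor is at least $1/2$, so $x-v_B\le6$. Consequently $\zeta:=\gamma v_B\ge x-7$.

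**The likelihood at $g$.** Write $v=v_\theta(g)$, and let $\tilde p$ be the aggregated probability of action 1 at $g$. By (7),

$$\tilde p=p\,e^{\theta+\zeta-v},\qquad 1-\tilde p=(1-p)e^{-hv}. \tag{9}$$

Differentiating the sum of these equations gives $v'=\tilde p/(h+\gamma\tilde p)>0$. The second equation then shows that $\tilde p$ increases with $\theta$.

The conditional log likelihood at $g$ is $p\theta-(h+\gamma p)v$, up to a constant. Its derivative is $-\psi(\theta)$, where

$$\psi(\theta)=\frac{h(\tilde p-p)}{h+\gamma\tilde p}.$$

The function $\psi$ is increasing and at most $h$. The only other cell whose choice probabilities depend on $\theta$ is $\ell$. Thus

$$L'(\theta)=-\mu(g)\psi(\theta)-\frac\lambda6\tanh\frac{\lambda\theta}2 . \tag{10}$$

**A lower bound on the slope.** Put $\Delta=(1+y)/2\le x$, and evaluate (9) at $\theta=-\Delta$. If $v\ge1$, then

$$\tilde p-p=(1-p)(1-e^{-hv})\ge h/4 .$$

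If $v<1$, then $\tilde p\ge p\,e^{\zeta-\Delta-1}\ge2p$, because $\zeta-\Delta\ge x/2-7.5\ge2$. Using $e^x/T\ge h(e^y-1)$, we obtain

$$\tilde p-p\ge\frac{e^{x-8.5-y/2}}{4T}\ge\frac{e^{-8.5}}4\,h\,(e^{y/2}-e^{-y/2})\ge e^{-10}hy .$$

In both cases $\tilde p-p\ge\eta:=e^{-10}h\min\{1,y\}$. Since $h+\gamma\tilde p\le2h+(\tilde p-p)$ and $\eta\le h$, it follows that $\psi(-\Delta)\ge\eta/3$. Therefore

$$\frac{e^{-10}}6\,hy\le\Delta\psi(-\Delta)\le xh\le1 . \tag{11}$$

**The choice of $\lambda$.** The function $\psi$ does not depend on $\lambda$. Let $u>0$ solve

$$u\tanh u=3\mu(g)\,\Delta\psi(-\Delta).$$

By (11), $u\le2$. Set $\lambda=2u/\Delta$ and $\Theta=[-2\Delta,2\Delta]$. Then (10) gives $L'(-\Delta)=0$, so $\tilde\theta=-\Delta$.

On $\Theta$ we have $|\lambda\theta/2|\le4$. As $\psi$ is increasing, Assumption 2 holds with $\rho=\lambda^2/(12\cosh^24)$. Using $u^2\ge u\tanh u$ and (11),

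$$\rho\,\epsilon_{asy}=\frac{u^2}{3\cosh^24}\ge\frac{e^{-10}}{36\cosh^24}\,hy .\qquad∎$$

### C.2 Proof

The upper bound is Theorem 1 with $\tau\le1/T$. For the lower bound, it suffices to match each term of $\Psi$ up to a universal constant.

Lemma 2 matches the first term. Lemma 3 with $t=T-1$ matches the second, since then $\delta=\gamma x\ge x/2$. Lemma 4 matches the third when $x\ge20$ and $T\ge H$.

In the remaining cases, the second term dominates the third up to a constant:

- If $x<20$, the third term is at most $f(x)/T\le e^{20}\min\{x,x^2\}/T$.
- If $x\ge20$ and $T<H$, Bernoulli's inequality bounds it by $\log(1+f(x))/T\le x/T$. ∎

## D Proof of Theorem 3

**(a)** Write $w_t=e^{-z_t}/Z$ for $t<T$, and set $w_T=0$. Group the terms of (6) by date and drop the nonpositive term at date 0. This gives

$$K\le\kappa+\sum_{t=0}^{T-1}\ \sup_{-9x/8\le y\le x}\big[w_tf(\gamma y)-w_{t+1}f(y)\big]. \tag{12}$$

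For $t<t_0$, we have $w_{t+1}=\gamma w_t$, so the bracket is nonpositive.

For the later dates, note that $z_{t_0}\ge6\log H\ge4$. Also $T-1-t_0\ge3H\log H$ and $(1+h/2)^{3H}\ge e$. Hence $z_{T-1}\ge4H$. Fix $t\ge t_0$ and consider two cases.

*Case $y>z_t/2$.* Then $t<T-1$, because $y\le H$. The function $e^{-y}f(y)$ increases on $[0,\infty)$, so

$$f(\gamma y)\le e^{-hy}f(y)\le e^{-hz_t/2}f(y)=\frac{w_{t+1}}{w_t}f(y).$$

The bracket is again nonpositive.

*Case $y\le z_t/2$.* Taylor's theorem gives

$$f(\gamma y)\le f(y)\le\tfrac12y^2e^{\max\{y,0\}}\le x^2e^{z_t/2}.$$

The bracket is at most $x^2e^{-z_t/2}/Z$.

For $t\ge t_0$, we have $z_{t+1}-z_t\ge2h$. Therefore

$$\sum_{t\ge t_0}e^{-z_t/2}\le\frac{H^{-3}}{1-e^{-h}}\le\frac4{3H^2},\qquad Z\ge H(1-e^{-z_{t_0}})\ge\frac{2H}3 .$$

By (12), $K\le\kappa+2x^2/H^3=\epsilon^2/8+2\epsilon^2/H$. Now apply Lemma 1(a).

**(b)** Here $x=1$. Choose $t$ with $w_t\ge1/T$. In Example 2, $\delta\le1$ and $\delta^2\ge\gamma^{2T}\ge e^{-4hT}\ge H^{-1/2}$. Lemma 3 gives

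$$\mathcal W\ge\frac{H^{-1/2}}{216\,T}\ge\frac{\sqrt H}{27\log H}\,\epsilon^2 .$$

**(c)** Suppose $x\ge2$ and $T\le e^{x/2}$. Then $Hf(x)\ge2f(x)\ge e^x$, so the third term of $\Psi$ is at least $\epsilon/2$. By Theorem 2, $\mathcal W\ge c\epsilon/2$.

Choose $\epsilon_0\in(0,1]$ with $M\epsilon_0<c/2$, and put $b=\epsilon_0/2$. If $H\ge1/b$ and $T\le e^{bH}$, then $\mathcal W>M\epsilon^2$ at $\epsilon=\epsilon_0$. ∎

## E Proof of Proposition 1

Use (3) with $V=0$. The states are a hub and the triples $(j,i,\sigma)$, with arm $j\in\{0,1\}$, depth $i\in\{1,\dots,n\}$ and bit $\sigma\in\{0,1\}$. The bit is redrawn uniformly at every step, and $\Pi$ forgets it.

At the hub, $\pi^*$ is uniform, $\phi(\text{hub},a)=a$, and action $j$ leads to depth 1 of arm $j$. In arm $j$, the agent chooses $a=\sigma$ with probability $p_j$, where

$$\log\frac{p_j}{1-p_j}=\frac{\epsilon}{1+j}.$$

That choice lowers the depth by one, with depth 0 meaning the hub. The other choice raises the depth by one, capped at $n$. Assumption 1 holds because $Q=\log\pi^*$.

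Let $\mu$ be the stationary distribution. In either arm the depth has drift at most $-\tanh(\epsilon/4)\le-\epsilon/5$. An excursion therefore lasts at most $5/\epsilon$ periods on average, and $\mu(\text{hub})\ge\epsilon/6$ for every $n$.

Under state-only averaging, both actions in arm $j$ have the same reward. Both also move the depth as a symmetric walk with holding at $n$. The aggregated policy in the arms is thus uniform, and the reward per period, including entropy, is

$$\eta_j=\log\Big(2\sqrt{p_j(1-p_j)}\Big),\qquad 0<\eta_1-\eta_0<1 .$$

The time $R$ that this walk spends in an arm has the same law in both arms, with $\mathbb ER=2n$. The continuation value after the return cancels between the two arms. Hence the log-odds at the hub are $\theta+\delta$, where

$$\delta=(\eta_1-\eta_0)\,\mathbb E\sum_{t=1}^R\gamma^t .$$

Choose $n$ with $2n(\eta_1-\eta_0)>1$. By continuity, some $\gamma\in(1/2,1)$ gives $\delta=1$. Then

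$$L(\theta)=\text{const}-\mu(\text{hub})\log\cosh\frac{\theta+1}2,$$

so $\tilde\theta=-1$ and $\epsilon_{asy}=1$. On $\Theta=[-2,1]$, the curvature is at least $\epsilon/(24\cosh^21)\ge\epsilon/60$. ∎
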